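# Goodput and Shannon Capacity in MANETs with Shadowing and Unknown Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Shannon capacity region of a Mobile Ad-hoc Network (MANET) with its goodput region, the set of rates that power control, routing and retransmissions can stabilize. The $N$ nodes know the slow path gains but not the Rayleigh fading, which is independent over ordered node pairs and changes every $T\le N$ symbols. The total power per slot is limited. The statements below hold up to factors polylogarithmic in $N$ and in the dynamic range.

For $T=1$ we first determine the capacity region from a set of sources to receivers that pool their observations, for arbitrary nominal gains under independent bounded shadowing. We then prove that no code exceeds the goodput region by more than a factor $\sqrt N$ when $T=1$ and the path gains are reciprocal. For every $T\le N$ the factor is at most $\sqrt{NT}$ in planar networks with path loss exponent above 2, bounded shadowing and enough power to reach across the network. Both bounds are attained by two groups of mobile nodes under independent shadowing, whose capacity region we determine. Even for nodes fixed on a line, independent shadowing supports a total rate $N^{1/3}$ where the goodput is polylogarithmic.

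## I. Introduction

This work concerns a MANET whose nodes know the slowly varying path gains but not the fast fading. Transmissions then suffer outages, and lost packets are repeated. Giovanidis and Stańczak [1] described the rates that such a network can stabilize, by putting goodputs in place of link rates in the theory of [2], [3]. Their region assumes that each packet is decoded by one receiver, which treats all other signals as noise. We ask how much more an arbitrary code can deliver with the same channel knowledge.

With known fading, cooperation and interference alignment give polynomial gains [4], and whole capacity regions have been approximated [5], [6]. With unknown fading, the results mostly limit cooperation. If all path gains are equal, no more transmit antennas are useful than there are symbols in a fading block [7]. In [8] the high-power behaviour of a fixed network is found, and in [9] the spectral efficiency of a large cooperative system is shown to saturate. On the other hand, a fixed number of users who share a pilot can be separated by their slow gains as the number of antennas grows [10], [11], and large arrays can decode from energy alone [12]. To our knowledge, the order of the largest possible gain over the goodput region has not been determined.

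Our starting point is the price exchange of [1, Sec. VI-E]. There each node broadcasts a price as a power level, and every listener measures a sum of prices weighted by its own gains. The same measurements can carry data. If $k$ comparable senders are active, each has a share of about $1/k$ in the power at any receiver, which is too little for decoding. Under shadowing, however, each sender leaves a different pattern on $N$ receivers. Correlating with this pattern gives a signal-to-noise ratio of order $N/k^2$, so about $\sqrt N$ senders can be heard at once.

Section II presents the model, and Section III relates goodput to these shares. In Section IV we prove that for $T=1$ the Euclidean norm of the shares bounds what any code can do, for every gain matrix. This gives the capacity region with pooled receivers under independent shadowing, within one logarithm. Section V bounds the gap between the two regions of a multihop network, first for $T=1$ with arbitrary reciprocal gains and then for planar networks with longer slots. Section VI gives networks that attain these bounds up to logarithms, and lists the cases left open.

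## II. Model under Study

The network has nodes $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Every ordered pair is a link $l$, with origin $b(l)$ and end $e(l)$. A slot has $T$ symbols, where $1\le T\le N$.

Each slot has a *topology state* $\omega$ from a finite set. The sequence of states is known to all nodes, and $\omega$ has limiting frequency $\pi_\omega$. The state fixes the path gain $G_{ij}\ge0$ from $j$ to $i$, with $G_{ii}=0$. The gains are *reciprocal* if $G_{ij}=G_{ji}$ in every state.

In a slot, node $j$ sends $u_j\in\mathbb C^T$ and node $i$ receives
$$y_i=\sum_j H_{ij}u_j+z_i,\qquad H_{ij}\sim\mathcal{CN}(0,G_{ij}),\quad z_i\sim\mathcal{CN}(0,I).$$
The coefficients and noises are independent over ordered pairs, nodes and slots, and are not revealed to the nodes. In every slot $\sum_j\|u_j\|^2\le TP$.

A transmitted symbol may be any function of the node's messages, of shared randomness, and of the symbols it received earlier, including those of the current slot. Training, feedback, relaying and network coding are therefore all allowed. The *Shannon region* $\mathcal C$ is the closure of the set of reliably achievable rates $x=(x_n^d)$ for independent messages from $n$ to $d$, in nats per symbol. For $S\subset\mathcal N$ write $x(S)=\sum_{n\in S,d\notin S}x_n^d$.

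For the goodput model, take link powers $p_l\ge0$ with $\sum_lp_l\le P$, and write $G_{lk}=G_{e(l)b(k)}$. A packet of rate $\mu=\ln(1+\gamma)$ succeeds with probability
$$q_l(p,\mu)=\exp\Big(-\frac{\gamma}{G_{ll}p_l}\Big)\prod_{k\ne l}\Big(1+\frac{\gamma G_{lk}p_k}{G_{ll}p_l}\Big)^{-1}.$$
The maximum goodput is $g_l(p)=\sup_{\mu\ge0}\mu q_l(p,\mu)$, taken as zero if $G_{ll}p_l=0$. Let $\Gamma_\omega$ be the convex hull of the nonnegative vectors dominated by some $g(p)$, and put $\Gamma=\sum_\omega\pi_\omega\Gamma_\omega$. The *goodput region* $\Lambda$ consists of all $x$ that can be routed with link loads in $\Gamma$ [1], [3].

The *gap* is the least $\beta$ with $\mathcal C\subseteq\beta\Lambda$. Since $\Lambda$ credits ideal decoding even to short slots, it need not lie inside $\mathcal C$.

We use three classes of gains.

- *Bounded shadowing:* $G_{ij}=\xi_{ij}\bar G_{ij}$, with nominal gains $\bar G_{ij}$ and $\xi_{ij}=\xi_{ji}\in[1/\kappa,\kappa]$.
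- *Independent shadowing:* in addition, under $\pi$ the $\xi_{ij}$, $i<j$, are i.i.d. with variance $v>0$ and independent of $\bar G$. We then put $\zeta_{ij}=(\xi_{ij}-\mathbb E\xi_{ij})/v$, so that $\mathbb E\zeta_{ij}=0$ and $\mathbb E\zeta_{ij}\xi_{ij}=1$.
- *Planar network:* in each state the nodes occupy distinct points of $[0,1)^2$, and $\bar G_{ij}$ is their distance to the power $-\alpha$, with $\alpha>2$. Shadowing is bounded and $P\ge1$.

Let $\Delta\ge3$ be such that every nonzero $PG_{ij}$ lies in $[1/\Delta,\Delta]$, and put
$$\ell=\ln(N\Delta).$$
The positive constants $c,C$ may change from line to line. They depend only on those of $\alpha,\kappa,v$ that occur in the statement.

## III. Properties of the Shares and the Goodput Region

The mean signal-to-interference-plus-noise ratio of link $l$ is $s_l=G_{ll}p_l/(1+\sum_{k\ne l}G_{lk}p_k)$. Its *share* is $a_l=s_l/(1+s_l)$. Define $\mathcal A$ like $\Gamma$, with $a_l$ in place of $g_l$.

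For node powers $p_j$ with sum at most $P$, put
$$K_i=1+\sum_jG_{ij}p_j,\qquad a_{ij}=\frac{G_{ij}p_j}{K_i}.$$
Thus $a_{ij}$ is the share of the link from $j$ to $i$ when $j$ serves only that link. For prices $\lambda\in\mathbb R^N$, define the backpressure value
$$\Phi_\omega(\lambda)=\max_p\sum_j\max_i\,a_{ij}(\lambda_j-\lambda_i)^+,\qquad \Phi=\sum_\omega\pi_\omega\Phi_\omega .$$

The following properties are adaptations of known facts.

- **P.1** $a_l/e\le g_l\le\ln(1+s_l)$.
- **P.2** For reciprocal gains, $\mathcal A$ is invariant under reversal of all links.
- **P.3** For reciprocal gains, if $\sum_{n,d}x_n^d(\lambda_n-\lambda_d)^+\le\beta\,\Phi(\lambda)$ for all $\lambda$, then $x\in C\beta\ln N\cdot\Lambda$.

*Proof.* For P.1, note as in [13] that $e^{-\gamma/s_l}\le q_l\le(1+\gamma/s_l)^{-1}$. The lower bound follows from the choice $\gamma=s_l$ and from $\ln(1+s_l)\ge a_l$. The upper bound follows from $\ln(1+\gamma)\le\max\{1,\gamma/s_l\}\ln(1+s_l)$.

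P.2 is uplink–downlink duality [14]. Switch off the links with zero share, which can only raise the other shares. With $D=\mathrm{diag}(a_l/G_{ll})$ and $F=(G_{lk})$ we have $p=D(\mathbf 1+Fp)$, so $DF$ has spectral radius below one. The powers $p'=\sum_{m\ge0}(DF^{\mathsf T})^mD\mathbf 1$ give the reversed links the same shares. Transposition shows that $\mathbf 1^{\mathsf T}p'=\mathbf 1^{\mathsf T}p$.

For P.3 we follow the embedding method of [16], [17]. Given link weights $w\ge0$, let $h(w)=\max_{a\in\mathcal A}w\cdot a$, and let $\bar w$ be the sum of $w$ and its reversal. By P.2, $h(\bar w)\le2h(w)$.

Bourgain's theorem [15], [16] states that every pseudometric on $N$ points admits a random 1-Lipschitz real function $\lambda$ with $\mathbb E|\lambda_n-\lambda_d|\ge c\,\mathrm{dist}(n,d)/\ln N$ for all pairs. Apply it to the shortest-path distance for $\bar w$. Since $\Phi(\pm\lambda)\le h(\bar w)$, we get
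$$\sum_{n,d} x_n^d\,\mathrm{dist}_w(n,d)\le C\ln N\;\mathbb E\sum_{n,d} x_n^d|\lambda_n-\lambda_d|\le C\beta\ln N\;h(w).$$
The left side is the least $w$-weighted load of a routing of $x$. As $w\ge0$ is arbitrary, the separation theorem gives a routing with load in $C\beta\ln N\cdot\mathcal A$. Finally, $\mathcal A\subseteq e\Gamma$ by P.1. ∎

## IV. Capacity Region with Pooled Receivers

For a set $B$ of receivers, let
$$\rho_j=\Big(\sum_{i\in B}a_{ij}^2\Big)^{1/2}.$$
The next bound holds for every gain matrix and allows any dependence among the inputs.

**Lemma 1.** *Let $T=1$, fix a state, and let $S,B$ be disjoint. For any random input $u$ that obeys the power limit, with $p_j=|u_j|^2$,*
$$I(u_S;y_B\mid u_{\mathcal N\setminus S})\le C\ell\;\mathbb E\sum_{j\in S}\min\{1,\rho_j\}+e^{-2\ell}.$$

*Proof.* See Appendix A. ∎

The proof replaces the power vector by a sparse one that the receivers can hardly distinguish from it. It combines importance sampling of the kind used in [18], [19] with the covering bound on mutual information [20].

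Now split the nodes into a set of sources and a set $B$ of silent receivers, which pool their observations at one decoder. Let $\mathcal C_B$ be the capacity region of this multiple access channel. Let the nominal gains be the same in all states, with nominal shares $\bar a_{ij}$. Define
$$\Psi=\mathbf{co}\bigcup_p\Big\{r:\ 0\le r_j\le\min\Big\{1,\sum_{i\in B}\bar a_{ij}(p)^2\Big\}\Big\},$$
where $p$ ranges over source powers with sum at most $P$.

**Theorem 1.** *Let $T=1$, and let the fixed nominal gains be arbitrary. Under bounded shadowing, $\mathcal C_B\subseteq C\ell\,\Psi$, even if $y_B$ is fed back to the sources. Under independent shadowing, $c\,\Psi\subseteq\mathcal C_B$, with on–off signals and no feedback.*

*Proof.* See Appendix B. ∎

**Remark 1.** By P.1, a source that sends to its best single receiver has goodput $\max_ia_{ij}$, within a factor $C\ell$. Pooling replaces this maximum by the sum of squares, capped at one. For $N/2$ sources and $N/2$ receivers, with nominal gains and $P$ of order one, the total rises from order one to order $\sqrt N$, up to a logarithm.

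## V. The Gap between the Two Regions

### A. Arbitrary Path Gains

**Theorem 2.** *If $T=1$ and the gains are reciprocal, then $\mathcal C\subseteq C\ell^{5/2}\sqrt N\,\Lambda$.*

*Proof.* Fix $\lambda$ and put $S_\tau=\{n:\lambda_n>\tau\}$. Then
$$\sum_{n,d}x_n^d(\lambda_n-\lambda_d)^+=\int x(S_\tau)\,d\tau. \tag{1}$$
By the cut-set bound [21], $x(S)$ is at most the average over slots of $I(u_S;y_{S^c}\mid u_{S^c})$, up to a term that vanishes with the block length. The inputs are those of the code, so they are the same for all cuts. It therefore suffices to integrate Lemma 1 over $\tau$ for a fixed state and a fixed $p$.

For a given $j$, the nonzero shares $a_{ij}$ differ by a factor of at most $\Delta^2(1+\Delta)$. Divide their receivers into $m\le C\ell$ classes, of sizes $N_1,\dots,N_m$, within which the shares differ by a factor of at most two. A class contributes to $\rho_j$, with $j\in S_\tau$ and $B=S_\tau^c$, only on an interval of length $\max_{i\text{ in the class}}(\lambda_j-\lambda_i)^+$. Hence
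$$\int_{\tau<\lambda_j}\rho_j\,d\tau\le2\sum_{s=1}^m\sqrt{N_s}\;\max_ia_{ij}(\lambda_j-\lambda_i)^+\le2\sqrt{mN}\,\max_ia_{ij}(\lambda_j-\lambda_i)^+ .$$
Summing over $j$ gives at most $2\sqrt{mN}\,\Phi_\omega(\lambda)$.

The term $e^{-2\ell}$ is needed only when some positive gain leads out of $S_\tau$, since otherwise the mutual information is zero. A link with positive gain, used alone at full power, has share at least $1/(1+\Delta)$. So these values of $\tau$ have measure at most $N^2(1+\Delta)\Phi_\omega(\lambda)\le e^{2\ell}\Phi_\omega(\lambda)$.

Thus (1) is at most $C\ell^{3/2}\sqrt N\,\Phi(\lambda)$, and P.3 completes the proof. ∎

### B. Planar Networks and Longer Slots

For $T>1$ the received powers become covariance matrices. Given a cut $S$, with $S$ and $B=\mathcal N\setminus S$ nonempty, put
$$\mathbf K_i=I+\sum_{j\in S}G_{ij}u_ju_j^*,\qquad \tilde a_{ij}=G_{ij}\,u_j^*\mathbf K_i^{-1}u_j .$$

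**Lemma 2.** *There is an absolute $c_0>0$ with the following property. For each state, choose $\epsilon_i\in(0,c_0/\ell]$ for $i\in B$. Then every $x\in\mathcal C$ satisfies*
$$x(S)\le C\sum_\omega\pi_\omega\Big(1+\sum_{i\in B}\epsilon_i+\ell\,\sup_u\sum_{j\in S}\min\Big\{1,\max_{i\in B}\frac{\tilde a_{ij}}{\epsilon_i}\Big\}\Big).$$
*Moreover, $x(S)\le|B|\ln(1+T\Delta)$.*

*Proof.* See Appendix C. ∎

In the plane we use a well-separated pair decomposition [23]. The cells of level $k$ are the dyadic squares of side $2^{-k}$. A *box pair* is an ordered pair of cells of the same level that do not touch, although their parents do. Their indices then differ by 2 or 3 in the maximum norm.

Every link belongs to exactly one box pair. The links of a pair have lengths between $2^{-k}$ and $6\cdot2^{-k}$, so their gains agree within a constant factor. At most $C\ell$ levels contain links. A box pair $R$ *crosses* $S$ if it contains a link from $S$ to its complement. We write $N_R$ for the number of nodes in its two cells.

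**Theorem 3.** *In a planar network with $T\le N$, every $x\in\mathcal C$ and every cut satisfy*
$$x(S)\le C\ell^2\sum_\omega\pi_\omega\sum_{R\text{ crosses }S}\sqrt{TN_R}. \tag{2}$$
*Furthermore, $\mathcal C\subseteq C\ell^4\sqrt{NT}\,\Lambda$.*

*Proof.* See Appendix D. ∎

In contrast, every $g\in\Gamma_\omega$ satisfies
$$\sum_{l\text{ in }R}g_l\le C\ell . \tag{3}$$
Indeed, by P.1 the link of $R$ with the largest power contributes at most $\ln(1+\Delta)$. Every other link has $g_l\le s_l\le Cp_l/\sum_{k\text{ in }R}p_k$.

**Remark 2.** Bisect a static square grid. Level $k$ has $O(2^k)$ crossing pairs with $O(N4^{-k})$ nodes each, so (2) gives $C\ell^3\sqrt{NT}$. For bounded $T$, the order $\sqrt N$ of Gupta and Kumar [24] therefore bounds all codes, up to logarithms, under any bounded shadowing.

## VI. Networks with a Polynomial Gap

In this section the networks are planar and shadowing is independent. We assume $1\le P\le N^b$ for a fixed $b$, on which the constants may also depend. In both examples $\ell\le C\ln N$.

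### A. Separating Senders by Their Path Gains

Take $k=rM$ senders, divided into $M$ classes of $r$. Take also a disjoint set of $m$ receivers, at distances between $1/3$ and $2$ from all the senders.

For $T\ge2$, let $M\le T/2$. Each class has one pilot symbol, in which its members all send $r^{-1/2}$. In each remaining symbol, sender $j$ sends $k^{-1/2}\beta_j$ with a new bit $\beta_j\in\{0,1\}$. At receiver $i$, let $U_i$ be the pilot sample for the class of $j$, and let $V_i$ be a data sample.

For $T=1$, take $M=1$, omit the pilot, and put $U_i=V_i$.

In both cases the estimate of $\beta_j$ is
$$\psi_j=\frac1m\sum_i\chi_{ij},\qquad \chi_{ij}=\sqrt{rk}\;\frac{\zeta_{ij}}{\bar G_{ij}}\,\mathrm{Re}(\bar U_iV_i).$$

**Lemma 3.** *There is $c_1\in(0,1]$ such that, if $r^2M\le c_1m$, comparing $\psi_j$ with $1/2$ recovers $\beta_j$ with error probability at most $1/4$, averaged over the shadowing. This remains true if the factors $U_i,V_i$, or the terms $\chi_{ij}$, are rounded to (Gaussian) integers independently and without bias.*

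*Proof.* Condition on the bits. Given also the shadowing, the mean of $\bar U_iV_i$ is $(rk)^{-1/2}\sum_{j'}G_{ij'}\beta_{j'}$, summed over the class of $j$, plus 1 if $T=1$. Multiplying by $\zeta_{ij}$ and averaging removes every term except $j'=j$. So $\mathbb E\chi_{ij}=\beta_j$.

The terms are independent over $i$, with second moments at most $Crk$. Rounding preserves these facts. Chebyshev's inequality bounds the error probability by $Crk/m=Cr^2M/m$. ∎

### B. Two Mobile Groups

Let $N=2n$ with $n$ a square. Place grids of $n$ sites, with spacing $1/(4\sqrt n)$, in the cells $[0,\frac14)^2$ and $[\frac34,1)\times[0,\frac14)$. A group of $n$ nodes moves over each grid, with one node per site and all arrangements equally frequent.

Let $\mathcal K$ be the set of nonnegative $x$ in which every node originates at most 1, every node receives at most 1, and the total traffic between the groups is at most $\sqrt{NT}$.

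**Theorem 4.** *For this network, all sufficiently large $N$ and all $T\le N$,*
$$c\,\mathcal K\subseteq\mathcal C\subseteq C\ln^2N\cdot\mathcal K .$$
*In $\Lambda$ the traffic between the groups is at most $C\ln N$. Hence the gap is at least $c\sqrt{NT}/\ln N$, and the gap bounds of Theorems 2 and 3 are tight up to logarithmic factors.*

*Proof.* See Appendix E. ∎

### C. A Static Line

A polynomial gap does not require the nodes to move. Place $N=3n$ nodes on a line with spacing $1/N$. Each of the first $n$ nodes sends, at a common rate, to the node $2n$ places further on.

**Theorem 5.** *For this network, all sufficiently large $N$ and all $T\le N$, the largest total rate in $\mathcal C$ lies between $cN^{1/3}/\ln N$ and $C\sqrt{NT}\ln^2N$. In $\Lambda$ it is at most $C\ln^2N$.*

*Proof.* See Appendix E. ∎

### D. Implementation Issues and Open Cases

The schemes of Theorems 4 and 5, and the schedules used in proving Theorem 3, need total power at most 1. The upper bounds can be applied with total power $NP$. So Theorems 3–5 also hold under a limit $P$ per node.

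Each shadowing pattern is handled separately. If the pattern is drawn once and then frozen, the lower bounds on total rate hold in expectation. The schemes code over many slots, and no bound on delay is claimed.

Three cases remain open:

- For the line with bounded $T$, the exponent is only located between $1/3$ and $1/2$.
- For $T\ge2$, the gap is bounded only for planar networks.
- Our upper bounds on $\mathcal C$ assume that the fast fading is independent in the two directions of a link.

## VII. Appendix

### A. Proof of Lemma 1

The divergence between $\mathcal{CN}(0,K)$ and $\mathcal{CN}(0,K')$ satisfies
$$D(K\|K')=\frac K{K'}-1-\ln\frac K{K'}\le\frac{(K-K')^2}{KK'}. \tag{4}$$
Given $u$, put $W=\sum_{j\in S}\min\{1,\rho_j\}$. We build a random list $L$ with one entry per node, blank by default.

*Entries of the senders.* For $j\in S$ let $\nu_j=(\sum_{i\in B}G_{ij}^2/K_i^2)^{1/2}$, so that $\rho_j=\nu_jp_j$. If $\nu_j=0$, put $\hat p_j=0$. Otherwise choose a step $\eta_j\in(1/(2\nu_j),1/\nu_j]$ of the form $2^sP$, $s\in\mathbb Z$. Round $p_j$ to a neighbouring multiple $\hat p_j$ of $\eta_j$, independently and without bias. Record $\hat p_j$ if it is nonzero. Then
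$$\mathbb P(\hat p_j\ne0)\le2\min\{1,\rho_j\},\qquad \nu_j^2\,\mathrm{Var}\,\hat p_j\le\nu_j^2\eta_j\min\{\eta_j,p_j\}\le\min\{1,\rho_j\}.$$
Let $\hat K_i$ be $K_i$ with $\hat p_j$ in place of $p_j$ for $j\in S$, and put $\delta_i=\hat K_i/K_i-1$. By independence,
$$\mathbb E\sum_{i\in B}\delta_i^2=\sum_{j\in S}\nu_j^2\,\mathrm{Var}\,\hat p_j\le W.$$

*Entries of the receivers.* If $\delta_i<-1/2$, record the power of two in $[K_i,2K_i)$ and use it as $\hat K_i$, leaving $\delta_i$ as defined. The expected number of such receivers is at most $4W$. By (4), every receiver now has $D(K_i\|\hat K_i)\le2\delta_i^2$.

*Entropy of the list.* We have $1\le K_i\le1+\Delta$. Each nonzero $P\nu_j$ lies between $1/(\Delta+\Delta^2)$ and $\sqrt N\Delta$, and $\hat p_j/\eta_j\le2\sqrt N+1$. So each entry takes at most $e^{C\ell}$ values. The binary entropy function satisfies $h_2(t)\le3\ell t+e^{-3\ell}$. Averaging now over $u$ as well, the expected number of nonblank entries is at most $6\,\mathbb EW$, and therefore
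$$H(L)\le C\ell\,\mathbb EW+e^{-2\ell}.$$

The values $\hat K_i$ are determined by $L$ and $u_{\mathcal N\setminus S}$. Given $u$ and $L$, the $y_i$ are independent with laws $\mathcal{CN}(0,K_i)$. Hence
$$I(u_S;y_B\mid u_{\mathcal N\setminus S})\le H(L)+I(u_S;y_B\mid L,u_{\mathcal N\setminus S})\le H(L)+\mathbb E\sum_{i\in B}D(K_i\|\hat K_i).$$
The last sum is at most $2\,\mathbb EW$. ∎

### B. Proof of Theorem 1

In this proof $a_{ij}$, $\rho_j$ and $K_i$ denote nominal values. The actual shares are at most $\kappa^2$ times larger.

*Converse.* Fix weights $w\ge0$, and let $h=\max_{r\in\Psi}w\cdot r$. We must show that $w\cdot r\le C\ell h$ for $r\in\mathcal C_B$. With or without feedback, $\sum_{j\in S}r_j$ is bounded by the slot average of $I(u_S;y_B\mid u_{\mathcal N\setminus S})$, up to a vanishing term.

Put $\sigma_j=\sum_{i\in B}(P\bar G_{ij})^2$. Letting $j$ transmit alone at full power gives
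$$h\ge\tfrac14w_j\min\{1,\sigma_j\}. \tag{5}$$
Call $j$ *weak* if $\sigma_j<1$ and *strong* otherwise.

For $S=\{j\}$, compare the output law with the one in which $j$ is silent. By (4), the mutual information is at most $\mathbb E\sum_i(G_{ij}p_j)^2\le\kappa^2\sigma_j\,\mathbb Ep_j/P$. By (5) and the power limit, the weak sources contribute at most $4\kappa^2h$ to $w\cdot r$.

For the strong sources, apply Lemma 1 to $\{j\text{ strong}:w_j>\tau\}$ and integrate over $\tau\ge0$. By (5), they contribute at most
$$C\ell\max_p\sum_{j\text{ strong}}w_j\theta_j+4h,\qquad \theta_j=\min\{1,\rho_j\}.$$
Fix $p$ and discard the sources with $\theta_j=0$. Those with $p_j/\theta_j>P/2$ have $\sum\theta_j\le2$, so they add at most $8h$ to the sum.

Activate each remaining strong source independently, with probability $\theta_j/8$ and power $p_j/\theta_j$. Let $K_i'$ and $a'_{ij}$ be the resulting values. Condition on $j$ being active. By Markov's inequality, the power limit fails with probability at most $1/4$.

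Put $t_i=a_{ij}/\theta_j$. Then $t_i\le1$, $\sum_it_i^2\ge1$ and $\mathbb EK_i'/K_i\le1+t_i\le2$. Let $Z$ be the average of $K_i'/K_i$ with weights proportional to $t_i^2$. Then $\mathbb P(Z>8)\le1/4$, and Jensen's inequality gives
$$\sum_i(a_{ij}')^2=\sum_it_i^2(K_i'/K_i)^{-2}\ge Z^{-2}.$$
So with conditional probability at least $1/2$ the new powers are feasible and give $j$ a rate of at least $1/64$ in $\Psi$. Taking expectations, $h\ge\sum_jw_j\theta_j/1024$ over the remaining sources. This proves the converse.

*Achievability.* Fix $p$, and send $u_j=\sqrt{p_j}\,\beta_j$ with independent uniform bits $\beta_j$. Consider
$$\psi_j=\sum_{i\in B}a_{ij}\zeta_{ij}|y_i|^2/K_i .$$
Given all the bits, and averaging over shadowing, fading and noise, the terms are independent. The mean of $\psi_j$ is $\beta_j\rho_j^2$, and its variance is at most $2\kappa^2\rho_j^2/v$.

Put $\varepsilon=2\beta_j-1$. For $\rho_j>0$, the inequalities of Pinsker and Cauchy–Schwarz give
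$$I(\beta_j;y_B\mid\omega)\ge I(\beta_j;\psi_j)\ge\tfrac12\mathbb E\big[\mathbb E(\varepsilon\mid\psi_j)^2\big]\ge\frac{\mathrm{Cov}(\varepsilon,\psi_j)^2}{2\,\mathrm{Var}\,\psi_j}\ge c\min\{1,\rho_j^2\}.$$
Random coding achieves these rates simultaneously, and time sharing gives the convex hull. ∎

### C. Proof of Lemma 2

*Reduction to one slot.* For $i\in B$ let $\tilde y_i=\sum_{j\in S}H_{ij}u_j+z_i$. Let $O$ collect the messages and all primitive randomness except the coefficients from $S$ to $B$ and the noises in $B$.

The nodes of $B$ can reconstruct their observations from $\tilde y$, their own messages, the shared randomness and the fading within $B$. The last three are part of $O$ and are independent of the messages of $S$. By Fano's inequality, over $n$ slots,
$$nT\,x(S)\le I(O;\tilde y)+o(n).$$

Given $O$, every transmitted symbol is a function of the earlier symbols of $\tilde y$. Fix a value of $\tilde y$, which then fixes the inputs, and integrate out the remaining fading. The conditional density is the product, over slots and receivers, of the densities $\varphi(\tilde y_i;\mathbf K_i)$ of $\mathcal{CN}(0,\mathbf K_i)$, evaluated at these inputs.

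Factor each $\varphi$ into successive scalar conditional densities. The mean and variance in the $s$-th factor depend only on $O$ and earlier symbols of $\tilde y$, so they are the true conditional moments. The form $\tilde y_i^*\mathbf K_i^{-1}\tilde y_i$ is the sum of the $T$ squared normalized prediction errors. Thus, even with feedback inside a slot,
$$\mathbb E\,\tilde y_i^*\mathbf K_i^{-1}\tilde y_i=T. \tag{6}$$
For any densities $Q_\omega$ on the outputs of one slot,
$$I(O;\tilde y)\le\sum_{\text{slots}}\mathbb E\ln\frac{\prod_{i\in B}\varphi(\tilde y_i;\mathbf K_i)}{Q_\omega(\tilde y)}. \tag{7}$$
We have $I\preceq\mathbf K_i\preceq(1+T\Delta)I$. The choice $Q_\omega=\prod_i\varphi(\cdot\,;(1+T\Delta)I)$ therefore proves the second claim of the lemma.

*Sampling the senders.* Fix the inputs of a slot, and put $\theta_j=\min\{1,\max_i\tilde a_{ij}/\epsilon_i\}$. Independently for $j\in S$, let $\hat u_j=u_j/\sqrt{\theta_j}$ with probability $\theta_j$, and $\hat u_j=0$ otherwise. Let $\hat{\mathbf K}_i$ be the resulting covariances, and put $M_i=\mathbf K_i^{-1/2}\hat{\mathbf K}_i\mathbf K_i^{-1/2}$. Write $\hat{\mathbb E}$ for expectation over this sampling.

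The vectors $f_j=\sqrt{G_{ij}}\,\mathbf K_i^{-1/2}u_j$ satisfy $\|f_j\|^2=\tilde a_{ij}$ and $\sum_jf_jf_j^*\preceq I$. So $M_i-I$ is a sum of independent centred Hermitian matrices of norm at most $\epsilon_i$, and
$$\hat{\mathbb E}(M_i-I)^2=\sum_{j:\,0<\theta_j<1}(\theta_j^{-1}-1)\,\tilde a_{ij}f_jf_j^*\preceq\epsilon_iI.$$

For such a sum in dimension $T$, with norm bound $\epsilon$ and variance bound $\epsilon$, the matrix Bernstein inequality [22] bounds the probability of an eigenvalue below $-t$ by $T\exp(-t^2/(2\epsilon+2\epsilon t/3))$. Hence $M_i$ has an eigenvalue below $1/2$ with probability at most $Te^{-1/(10\epsilon_i)}$.

Since $\hat{\mathbf K}_i\succeq I$, we always have $\|M_i^{-1}\|\le1+T\Delta$. For $s>0$,
$$s^{-1}\le1-(s-1)+2(s-1)^2+s^{-1}\mathbf 1\{s<\tfrac12\}.$$
Apply this to the eigenvalues of $M_i$. For small enough $c_0$ it gives
$$\hat{\mathbb E}M_i^{-1}\preceq\big(1+2\epsilon_i+T(1+T\Delta)e^{-1/(10\epsilon_i)}\big)I\preceq(1+3\epsilon_i)I. \tag{8}$$
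By concavity we also have $\hat{\mathbb E}\ln\det\hat{\mathbf K}_i\le\ln\det\mathbf K_i$.

*Quantizing the sample.* If $0<\theta_j<1$, then $\theta_j\ge G_{ij}\|u_j\|^2/(1+T\Delta)$ for some $i$ with $G_{ij}>0$. So in all cases $\|\hat u_j\|\le e^{C\ell}\sqrt P$.

Round the coordinates to a fixed grid containing zero, with step $e^{-C'\ell}\sqrt P$. Call the result $\check u$ and its covariances $\check{\mathbf K}_i$. For a large enough constant $C'$ we have $\|\check{\mathbf K}_i-\hat{\mathbf K}_i\|\le\delta:=1/(2NT)$. Hence $(1-\delta)\hat{\mathbf K}_i\preceq\check{\mathbf K}_i\preceq(1+\delta)\hat{\mathbf K}_i$. With (8), this gives for every vector $y$
$$\hat{\mathbb E}\ln\frac{\varphi(y;\mathbf K_i)}{\varphi(y;\check{\mathbf K}_i)}\le T\delta+(3\epsilon_i+4\delta)\,y^*\mathbf K_i^{-1}y. \tag{9}$$

*The reference density.* Each $\check u_j$ takes at most $e^{CT\ell}$ values. Let $\nu$ be the product distribution that gives zero the probability $1-1/N$ and is uniform on the other values. Take
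$$Q_\omega(\tilde y)=\sum_{\check u}\nu(\check u)\prod_{i\in B}\varphi(\tilde y_i;\check{\mathbf K}_i).$$
This sum is at least its term at the sampled $\check u$, and $\hat{\mathbb E}\ln(1/\nu(\check u))\le2+CT\ell\sum_j\theta_j$. By (9) and (6), each term of (7) is at most
$$C+3T\sum_{i\in B}\epsilon_i+CT\ell\,\sup_u\sum_{j\in S}\theta_j .$$
Dividing by $T$ proves the lemma. ∎

### D. Proof of Theorem 3

Fix a state. For $i\in B$ choose
$$\epsilon_i=\frac{c_0}{\ell}\min\Big\{1,\max_R\sqrt{T/N_R}\Big\},$$
where $R$ ranges over the crossing pairs whose second cell contains $i$. Then $\sum_i\epsilon_i\le\sum_R\sqrt{TN_R}$.

The sum over senders in Lemma 2 can be bounded one crossing pair at a time. A pair with $N_R\le T$ contributes at most $N_R\le\sqrt{TN_R}$.

For any other pair, let its gains lie in $[G_0,CG_0]$. Put $\mathbf U=\sum_ju_ju_j^*$, summed over the nodes of $S$ in its first cell. Every receiver in its second cell has $\mathbf K_i\succeq I+G_0\mathbf U$. So, within this pair,
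$$\sum_j\max_i\tilde a_{ij}\le CG_0\,\mathrm{tr}\big[(I+G_0\mathbf U)^{-1}\mathbf U\big]\le CT.$$
Its receivers have $\epsilon_i\ge(c_0/\ell)\sqrt{T/N_R}$, so it contributes at most $C\ell\sqrt{TN_R}$. At least one pair crosses, which absorbs the additive constant. This proves (2).

Now fix $\lambda$. Let $\delta_R$ be the largest value of $(\lambda_{b(l)}-\lambda_{e(l)})^+$ over the links of $R$. The pair crosses $S_\tau$ on an interval of length $\delta_R$. By (1) and (2),
$$\sum_{n,d}x_n^d(\lambda_n-\lambda_d)^+\le C\ell^2\sqrt{NT}\sum_\omega\pi_\omega\sum_R\delta_R .$$

Sort the pairs into $C\ell$ classes by their level $k$, the offset between their cells, and the index of the first cell modulo 8. In one class, activate a maximizing link of each pair with power $2^{-k\alpha}$. The total power is at most $4^k2^{-k\alpha}\le1$.

Each active link has mean signal power at least $\kappa^{-1}6^{-\alpha}$. Its mean interference is at most $\kappa\sum_{m\in\mathbb Z^2\setminus\{0\}}(4\|m\|_\infty)^{-\alpha}$, which is finite because $\alpha>2$. So its share is at least $c$.

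Consequently $\sum_R\delta_R\le C\ell\,\Phi_\omega(\lambda)$, and P.3 gives the inclusion. ∎

### E. Proofs of Theorems 4 and 5

*Coding.* Add an independent shared random bit, modulo 2, to every transmitted bit. For a fixed state, schedule and position in the slot, detection errors are then i.i.d. over slots and independent of the data. We code over each of these binary symmetric channels separately.

By convexity, an error probability that averages $\epsilon<1/2$ over the states yields a reliable pipe of at least $\ln2-h_2(\epsilon)$ nats per use. Pipes are combined by time sharing and by storing and forwarding long blocks. Integer samples are sent with a prefix code of length $O(\ln(2+|\cdot|))$. By the law of large numbers, the overflow probability vanishes.

*Neighbouring sites.* On either the grid or the line, let $d$ be the spacing. Activate links between neighbours in one direction, with senders on a sublattice of spacing $Jd$. Use on–off signals of power $d^\alpha$, so that the total power is at most 1.

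For a large constant $J$, the mean interference is at most $1/(2\kappa)$. A received symbol is then Gaussian with variance at most $1+1/(2\kappa)$ for "off" and at least $1+1/\kappa$ for "on". The test $|y|^2>1$ has error probability at most $1/2-c$. By time sharing, all links between neighbours obtain rate $c$ in every state.

*Proof of Theorem 4.* Two nodes of a group are neighbours for at least a fraction $1/n$ of the time. So all pairs in a group have pipes of rate $c/n$. As in [25], spread each flow evenly over all intermediate nodes. This supports any traffic inside the groups in which each node originates and receives at most $c$.

Apply Lemma 3 with all $m=n$ nodes of the second group as receivers. Choose
$$M=\max\{1,\lfloor c_1T/2\rfloor\},\qquad r=\big\lfloor\sqrt{c_1n/M}\big\rfloor .$$
For large $N$ we have $r\ge1$ and $c\sqrt{NT}\le k=rM\le n$. Fix $k$ senders in the first group and $k$ distinct decoders in the second.

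Within each state, assign the slots in turn to the nodes of the second group. All receivers send their rounded samples of a slot to the node assigned to it. That node computes the estimates $\psi_j$ and forwards the decisions for sender $j$ to decoder $j$.

Each sample has bounded expected code length, so each node originates and receives $O(1)$ bits per symbol. This traffic stays inside the group and costs a constant factor in time. We obtain $k$ pipes of rate $c$ between the groups, and likewise in the other direction. Spreading the traffic between the groups evenly over these pipes proves $c\,\mathcal K\subseteq\mathcal C$.

For the converse, Lemma 2 with $S$ a single node and $\epsilon_i=c_0/(N\ell)$ bounds the traffic that it originates by $C\ell$. The second claim of the lemma bounds the traffic that a node receives by $C\ell$. Only one box pair crosses the cut between the groups in each direction. So (2) and (3) give the two remaining bounds. ∎

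*Proof of Theorem 5.* Divide the last $n$ nodes into $k=\lfloor cn^{1/3}\rfloor$ blocks of consecutive nodes, of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. For small $c$ we have $k^2\le c_1\lfloor n/k\rfloor$. Choose one destination in each block, and let the corresponding sources transmit as in Lemma 3 with $M=1$ and $r=k$.

Each block serves as the set of receivers for its own source $j$. Its nodes round their terms $\chi_{ij}$ and pass running sums towards the destination. These sums have expected code length $O(\ln N)$, so all blocks together need $O(\ln N)$ symbols per data symbol. This gives $k$ pipes of rate $c/\ln N$. Cycling through the destinations of each block proves the lower bound.

All flows cross the cut after the first $n$ nodes. Each level has $O(1)$ crossing pairs, and their numbers of nodes decrease geometrically with the level, up to a constant factor. Thus (2) gives $C\sqrt{NT}\ln^2N$, and (3) gives $C\ln^2N$. ∎
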